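# A Near-Tight Lower Bound for All Protocols in Distributed PCA with Many Machines and Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to compute the leading eigenvector of N = Kn points that are randomly partitioned over K machines. Let b bound the squared norms of the points, let δ bound the eigengap from below, and put χ = b/(δ√N).

We prove that Ω̃(min{n, K^{1/4}, χ^{2/5}}) rounds are necessary, in the worst case over datasets and dimensions, when a round carries the bits of one finite-precision vector per machine. Neither the content of the messages nor the local computation is restricted. The bound holds at constant accuracy, for every protocol that works on all but a c/K fraction of the partitions, where c is a small constant.

A preconditioned algorithm uses Õ(min{n, 1 + χ^{2/5}}) rounds. The round complexity is therefore determined up to logarithmic factors whenever K ≥ min{n, χ^{2/5}}⁴.

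## 1. Introduction

When a dataset is shuffled before it is distributed, every local covariance matrix is close to the global one. Distributed PCA algorithms use this similarity to replace communication by local computation. The Riemannian method CEDRE of Huang & Pan (2020) takes Õ(1 + b/(δ√n)) rounds, and their Lemma 9 extends the guarantee from i.i.d. samples to a random partition of an arbitrary dataset. The shift-and-invert method of Garber et al. (2017), analyzed for i.i.d. samples, takes about the square root of that number.

These results do not say how far the replacement can go. A machine could spend unlimited time on its data and send bits that have nothing to do with a gradient. Lower bounds for matrix-vector queries do not cover such protocols. Lower bounds for adversarial partitions do not apply either, because shuffling destroys the arrangement on which they rely.

This paper answers the question for systems with many machines. Throughout,

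$$\chi=\frac{b}{\delta\sqrt N}.$$

- **A lower bound in bits (Theorem 1).** This is the main result. Suppose, up to constants and logarithms, that n ≥ d, K ≥ d⁴ and χ ≥ d^{5/2}, and that d ≳ log N. Then every protocol that works on all but a c/K fraction of the partitions sends Ω(Kd²/log K) bits in dimension d+1, however many rounds it uses. Up to logarithms, this is the cost of uploading all the local covariance matrices.
- **Rounds and passes (Corollaries 1 and 2).** Such protocols need Ω̃(min{n, K^{1/4}, χ^{2/5}}) rounds in a suitable dimension. The same proof bounds the number of passes of small-memory algorithms over a shuffled dataset.
- **Tightness (Theorem 2).** For every K, Õ(min{n, 1 + χ^{2/5}}) rounds suffice.

| | Rounds, up to logarithms (χ ≥ 1) |
|---|---|
| Huang & Pan (2020) | χ K^{1/2} |
| Garber et al. (2017) | χ^{1/2} K^{1/4} |
| Theorem 2 | min{n, χ^{2/5}} |
| Lower bound, Corollary 1 | min{n, χ^{2/5}, K^{1/4}} |

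The lower bound rests on one observation. We condition Gaussian data on the event that the spectrum lies below a wall. An eigenvector protocol can certify that the top eigenvalue keeps a small distance from this wall. The inputs that produce a given transcript form a product set, and inside a product set we may replace the data of the machines one at a time. With many machines, a single replacement is too small to jump over the certified gap. So most of the product set lies below the wall, and a density estimate shows that such a set must be tiny.

## 2. Preliminaries

### 2.1. Problem Setting

A dataset consists of vectors x₁,…,x_N with ‖x_i‖² ≤ b. Its covariance matrix is Â = (1/N)Σ x_i x_iᵀ, with leading eigenvalue λ and unit leading eigenvector v. The dataset is *admissible* if λ − λ₂(Â) ≥ δ.

The points are put in a uniformly random order, and machine k receives the k-th block of n points. We call such an order a *partition*, and write A_k for the covariance matrix of machine k.

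In a *protocol*, the machines write bits on a board that all of them can read. The board determines who writes next. Each bit is an arbitrary measurable function of the writer's data, the board and shared randomness. At the end, machine 1 outputs a unit vector w. The *cost* is the maximum number of bits written.

A protocol is *p-valid* if the following holds for every admissible dataset. For all but a fraction p of the partitions,

$$\Pr\big[(w^\top v)^2>1/2\big]\ge 2/3, \tag{1}$$

where the probability is over the randomness of the protocol.

In a *round*, each machine may receive one vector from machine 1 and send one back, with β bits per coordinate. The lower bound uses only the resulting budget of 2Kβ bits per dimension per round.

The norm of a matrix is its spectral norm. The letters c and C denote positive absolute constants that may change between lines.

### 2.2. Related Work

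Arjevani & Shamir (2015) prove round lower bounds for convex optimization with similar local objectives. Their multi-round bounds restrict the local operations, and the local objectives are chosen adversarially.

For eigenvalue problems, Simchowitz et al. (2018) and Braverman et al. (2020) bound the number of matrix-vector queries, and Kacham & Woodruff (2023) treat adaptive linear measurements. The idea of using a hard spectral edge, where the relative gap is about 1/d², comes from Braverman et al. Wishart matrices conditioned to lie below a wall were studied by Vivo et al. (2007).

Communication lower bounds under random allocation of the input were developed by Chakrabarti et al. (2008) for combinatorial problems. Our proof is a corruption argument in the sense of Yao (1983) and Razborov (1992). That many players restrict what a protocol can learn about a sum is also the theme of Li et al. (2014) and Hosseini et al. (2019), whose protocols must work for adversarial splits.

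The algorithm in Section 4 follows the preconditioned shift-and-invert scheme of Garber et al. (2017), which builds on Garber & Hazan (2015) and Zhang & Lin (2015). We change the preconditioner. Learning curvature from compressed messages also appears in Islamov et al. (2021).

## 3. Lower Bound for All Protocols

In this section the data lie in ℝ^{d+1}, and D = d(d+1)/2. For a sufficiently large constant C₀ we assume

$$d\ge C_0\log N,\quad n\ge C_0d,\quad K\ge C_0d^4\log^2d,\quad \chi\ge C_0d^{5/2}\log d,\quad p\le\frac1{C_0K}. \tag{2}$$

The constants are chosen in this order: κ ≥ 2 in Lemma 3, then C₁ in Lemma 1, then C₀.

### 3.1. The Hard Distribution

Let M = ⌈N/2⌉ and choose M of the N positions uniformly at random. These positions hold vectors z₁,…,z_M ∈ ℝ^d. The remaining positions will hold copies of a fixed marker point. The choice of positions is public.

Machine k holds n_k ≤ n of the vectors z_i, and G_k is the sum of z_i z_iᵀ over them. Define

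$$G=\sum_kG_k,\qquad \sigma=\sqrt{d/M},\qquad \tau=(1-\kappa\sigma)M,\qquad W=\tau I-G.$$

Let γ be the law under which the z_i are independent standard Gaussian vectors. Let 𝒲 be the event W ⪰ 0. The hard distribution is ν = γ(· | 𝒲). It is invariant under permutations of the z_i, so it is a mixture of randomly partitioned datasets.

Put a = κσ/4 and y = 1/(C₁σd log d). We use two subsets of 𝒲, a window and a shell:

$$\Omega=\{W\succeq0,\ \operatorname{tr}W\le100D/a\},\qquad \mathcal S=\{0\le\lambda_{\min}(W)\le y/8\}.$$

Machine k is *typical* if ‖G_k − n_k I‖ ≤ C₁√(nd) and each of its vectors satisfies ‖z_i‖² ≤ C₁d.

**Lemma 1.** *We have γ(𝒲) ≥ e^{−KD}. With probability at least 0.95 under ν, the event Ω holds, tr W⁻¹ ≤ 1/y, and all machines are typical.*

### 3.2. From an Eigenvector to a Certificate

A protocol has no obligation on datasets with a small eigengap. The next lemma removes this obstacle with a public random rank-one perturbation.

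**Lemma 2.** *A p-valid protocol of cost Γ yields a randomized test on z₁,…,z_M of cost at most K + C(Γ+1) log K. The test accepts only if all machines are typical. Over ν, the positions and the randomness of the test,*

$$\Pr[\text{accept and }\Omega]\ge0.9,\qquad \Pr[\text{accept and }\mathcal S]\le\frac1{100K}.$$

### 3.3. Large Rectangles Meet the Shell

Fix the positions. A *rectangle* is a set R = R₁×…×R_K, where R_k is a set of inputs of machine k. It is *large* if γ(R) ≥ e^{−3KD}.

**Lemma 3.** *If the constant κ is large enough, every large rectangle satisfies γ(Ω | R) ≤ 1/100.*

**Lemma 4.** *Let R be a large rectangle on which all machines are typical. Then*

$$\nu(R\cap\Omega)\le2K\,\nu(R\cap\mathcal S)+\frac{\nu(R)}{50}.$$

### 3.4. Main Results

**Theorem 1.** *Under (2), every p-valid protocol in dimension d+1 has cost at least cKd²/log K.*

**Corollary 1.** *Let T = min{n, K^{1/4}, χ^{2/5}}. Assume T ≥ C log²N and p ≤ 1/(C₀K). There is a dimension, at most T, in which every p-valid protocol needs at least cT/(β log²N) rounds.*

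**Corollary 2.** *Assume (2). Consider a p-valid algorithm on a single computer that makes S passes over the N points of ℝ^{d+1} in one uniformly random order. Suppose it keeps s bits between consecutive points and computes its output from its final state. Then Ss ≥ cd²/log K.*

In Corollary 2, K is only a parameter of the analysis. When d is about χ^{2/5}, it shows that memory Õ(d) forces Ω̃(χ^{2/5}) passes.

## 4. A Matching Algorithm

In this section the data lie in ℝ^d, and d, n and K are arbitrary. We rescale so that b = 1. For ε, p ∈ (0, 1/2), let L = log(2dN/(pεδ)).

Put t = ⌈χ^{2/5}⌉ and m = Kt. If t > n/2, the machines upload all their data. Otherwise, call the first t points of each machine its *probes*. Let C_k be the covariance matrix of the probes of machine k, and A′_k that of its other n − t points.

**Algorithm 1.**

1. Run O(L) distributed power iterations to obtain λ̃ ∈ [λ/2, λ].
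2. For each of its probes x, machine k sends x and A′_k x. From these, machine 1 forms Ĉ = (1/K)Σ C_k and Y = (1/K)Σ A′_k C_k.
3. Let C₂ be a large constant. If λ̃ ≤ C₂L/min{n,m}, set H = A₁ when n ≥ m, and H = Ĉ when n < m.
4. Otherwise let P project onto the eigenvectors of Ĉ with eigenvalue at least λ̃/2, let P⊥ = I − P, and set

$$U=\frac{n-t}{n}Y\hat C^{+}P+\frac tn\hat CP,\qquad H=U+U^\top-\frac{PU+U^\top P}{2}+P_\perp A_1P_\perp .$$

5. Run shift-and-invert with a preconditioner built from H, as specified in Appendix C.2.

**Lemma 5.** *With probability at least 1 − p/2, every vector z satisfies*

$$|z^\top(H-\hat A)z|\le\frac12z^\top(\lambda I-\hat A)z+\mu\|z\|^2,\qquad \mu=\frac{CL}{\sqrt{Nt}}. \tag{3}$$

**Theorem 2.** *For every admissible dataset, a unit vector w with 1 − (wᵀv)² ≤ ε can be computed in*

$$O\big(\min\{n,\ (1+\chi^{2/5})L^4\}\big)$$

*rounds with O(L) bits per coordinate. The success probability, over the partition and the algorithm, is at least 1 − p.*

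By Markov's inequality this protocol is 3p-valid. Hence Theorem 2 and Corollary 1 agree up to logarithmic factors when K ≥ min{n, χ^{2/5}}⁴.

## 5. Conclusion

With many machines, the exponent of b/(δ√N) in the round complexity of distributed PCA is 2/5, until uploading all the data becomes cheaper. No encoding and no amount of local computation improves it.

The lower bound has three limits. For small K it gives only K^{1/4} rounds, so we do not establish tightness there. It needs the fraction of failing partitions to be at most c/K, which is mild because the upper bounds depend only logarithmically on that fraction. Finally, it concerns a worst-case dataset and dimension under a random partition, and does not bound the cost on a typical i.i.d. sample.

## A. Tools from Probability

Symmetric d×d matrices are identified with ℝ^D through their entries on and above the diagonal. For a random vector X, let Λ(X) be the essential supremum of its density.

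**Wishart matrices** (Muirhead, 1982; Vershynin, 2018). Let Z be a standard Gaussian d×q matrix. With probability at least 1 − 2e^{−d},

$$\|ZZ^\top-qI\|\le C(\sqrt{qd}+d). \tag{4}$$

For q ≥ d, the matrix (ZZᵀ)^{−1/2}Z is independent of ZZᵀ, and ZZᵀ has density

$$\frac{\det(G)^{(q-d-1)/2}e^{-\operatorname{tr}G/2}}{2^{qd/2}\,\Gamma_d(q/2)},\qquad \Gamma_d(q/2)=\pi^{d(d-1)/4}\prod_{i=1}^d\Gamma\Big(\frac{q-i+1}2\Big). \tag{5}$$

Taking q = d+1 and using Γ((j+1)/2) ≤ d^{j/2} for 1 ≤ j ≤ d gives

$$\int_{W\succeq0}e^{-\operatorname{tr}W}\,dW=\Gamma_d\Big(\frac{d+1}2\Big)\le(\pi d)^{D/2}. \tag{6}$$

**Densities of sums** (Bobkov & Chistyakov, 2014). Independent random vectors X₁,…,X_r in ℝ^D with bounded densities satisfy

$$\Lambda(X_1+\dots+X_r)^{-2/D}\ge\frac1e\sum_k\Lambda(X_k)^{-2/D}. \tag{7}$$

**Sums over a random permutation** (Mackey et al., 2014, Corollary 10.3, applied to Hermitian dilations). Let (X_{ij}), 1 ≤ i,j ≤ q, be d×d matrices that sum to zero and have norm at most ρ. Put

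$$\varsigma^2=\frac1q\max\Big\{\Big\|\sum_{i,j}X_{ij}X_{ij}^\top\Big\|,\ \Big\|\sum_{i,j}X_{ij}^\top X_{ij}\Big\|\Big\}.$$

For a uniform permutation π and u > 0, with probability at least 1 − 2de^{−u},

$$\Big\|\sum_jX_{\pi(j)j}\Big\|\le C(\varsigma\sqrt u+\rho u). \tag{8}$$

## B. Proof for Section 3

### B.1. Proof for Lemma 1

*Proof.* By (2) we have σ ≤ K^{−1/2}, so σ is smaller than any fixed constant.

**Probability of the wall.** By (4), there is a constant C′ such that ‖G‖ ≤ (1 + C′σ)M with γ-probability at least 1/2. Let γ′ be the Gaussian law in which every coordinate has variance 1 − (κ + C′)σ. Then γ′(𝒲) ≥ 1/2, and

$$\frac12\log\frac1{\gamma(\mathcal W)}-\log2\le\mathrm{KL}(\gamma'\|\gamma)\le Md(\kappa+C')^2\sigma^2=(\kappa+C')^2d^2 .$$

The first inequality is data processing for the indicator of 𝒲. Since K is large, γ(𝒲) ≥ e^{−KD}.

**The trace.** By (5), the density of W under ν is proportional to exp(−tr V(W)) on 0 ⪯ W ≺ τI, where

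$$V(x)=-\frac{M-d-1}2\log(\tau-x)-\frac x2,\qquad V'(x)=\frac{\kappa\sigma M+x-d-1}{2(\tau-x)} .$$

The function V′ is increasing. Since σM = √(dM) ≥ d+1, we have V′(0) ≥ a. We also have V′(σM) ≤ (κ+1)σ.

Along each ray W = rΘ, the function r^D exp(−tr V(rΘ)) vanishes at both ends of its range. Integrating its derivative gives

$$\mathbb E\operatorname{tr}\big(WV'(W)\big)=D. \tag{9}$$

Hence 𝔼 tr W ≤ D/a, and Markov's inequality gives ν(Ω) ≥ 0.99.

**The inverse trace.** For every x in the range, V′(x) ≤ V′(σM) + xV′(x)/(σM). Therefore, for each j,

$$\mathbb E\,V'(W)_{jj}=\frac1d\,\mathbb E\operatorname{tr}V'(W)\le(\kappa+1)\sigma+\frac D{d\sigma M}\le2\kappa\sigma. \tag{10}$$

The equality uses symmetry among the coordinates. The first inequality uses (9), and the second uses D ≤ d², σ² = d/M and κ ≥ 2.

Let s_j = 1/(W⁻¹)_{jj}. This is a Schur complement, so it equals W_{jj} minus a function of the other entries. Condition on those entries. The conditional density f of s_j lives on an interval that starts at 0, and it vanishes at the right endpoint. It satisfies f′/f = −V′(W)_{jj} < 0. Thus

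$$f\le f(0)=\int(-f')=\mathbb E\big[V'(W)_{jj}\mid\text{other entries}\big].$$

Together with (10), this gives Pr[s_j ≤ x] ≤ 2κσx.

Put x₀ = 1/(200κσd). With probability at least 0.99, every s_j exceeds x₀. Moreover,

$$\mathbb E\big[s_j^{-1}\mathbf 1\{s_j>x_0\}\big]\le\int_0^{1/x_0}\min\{1,2\kappa\sigma/u\}\,du=2\kappa\sigma\big(1+\log(100d)\big).$$

Since tr W⁻¹ = Σ_j 1/s_j, Markov's inequality shows that tr W⁻¹ ≤ 1/y with probability at least 0.98, once C₁ is large.

**Typical machines.** Draw independent standard Gaussian vectors z̃_i, with sums G̃_k and G̃ defined as before. Independently draw G from its law under ν. By the independence stated in Appendix A, the vectors z_i = Qz̃_i with Q = G^{1/2}G̃^{−1/2} have law ν.

Apply (4) to G̃, to every G̃_k and to every single vector. Since d ≥ C₀ log N, all these bounds hold with probability at least 0.99. They give

$$\|\tilde G/M-I\|\le C\sigma,\qquad \|\tilde G_k-n_kI\|\le C\sqrt{nd},\qquad \|\tilde z_i\|^2\le Cd .$$

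On Ω we also have ‖G/M − I‖ ≤ κσ + (tr W)/M ≤ Cdσ. Hence

$$\|Q-I\|\le Cd\sigma\le Cd\sqrt{2/K}\,\sqrt{d/n}\le\sqrt{d/n}.$$

As G_k = QG̃_kQᵀ and ‖G̃_k‖ ≤ Cn, it follows that ‖G_k − G̃_k‖ ≤ C√(nd). Also ‖z_i‖ ≤ 2‖z̃_i‖. So all machines are typical when C₁ is large. The failure probabilities add up to at most 0.04. □

### B.2. Proof for Lemma 2

*Proof.* **One run.** Draw a public standard Gaussian vector g ∈ ℝ^d, and put

$$\theta=\frac y{200\tau},\qquad J=(I+\theta gg^\top)^{1/2},\qquad \ell=\tau-\frac y4 .$$

Let e₀ be the first coordinate vector of ℝ^{d+1}. The machines replace each z_i by (0, Jz_i), and place the marker √(ℓ/(N−M)) e₀ in every other position. This needs no communication. The resulting dataset satisfies

$$N\hat A=\operatorname{diag}(\ell,\ JGJ).$$

The matrix JGJ has the same spectrum as G + θuuᵀ, where u = G^{1/2}g. Let ξ₁ ≥ ξ₂ be its two largest eigenvalues.

Assume that ‖z_i‖² ≤ C₁d for all i. Since θ ≤ 1/(100d), we have ‖J‖² ≤ 2 with probability at least 0.99. In that case all squared norms in the dataset are at most 2C₁d. We distinguish two cases.

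*Far case: W ≻ 0 and tr W⁻¹ ≤ 1/y.* Here W ⪰ yI, and

$$\mathbb E_g\big[\theta u^\top W^{-1}u\big]=\theta\operatorname{tr}(GW^{-1})\le\theta\tau/y=1/200 .$$

So θuuᵀ ⪯ W/2 with probability at least 0.99, and then ξ₁ ≤ τ − y/2. The leading eigenvector of Â is then e₀, and its eigengap is at least y/(4N).

*Near case: 𝒮 holds.* Let v₁ be a leading eigenvector of G. Here λ₁(G) ≥ τ − y/8 ≥ max{ℓ, τ/2}, and

$$\xi_2\le\lambda_1(G),\qquad \xi_1\ge\lambda_1(G)+\theta\lambda_1(G)(g^\top v_1)^2 .$$

The first inequality is interlacing, and the second evaluates the Rayleigh quotient at v₁. With probability at least 0.99 we have |gᵀv₁| ≥ 0.01. The leading eigenvector of Â is then orthogonal to e₀, and its eigengap is at least cy/N.

Multiply all points by √(b/(2C₁d)). In both cases, with probability at least 0.98 over g, the squared norms are at most b and the eigengap is at least

$$\frac{cby}{dN}\ge\frac{cb}{\sqrt N\,d^{5/2}\log d}\ge\delta .$$

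The last inequality uses (2). Call such a g *good*.

The machines run the protocol on this dataset. Machine 1 then writes "far" if (wᵀe₀)² > 1/2, and "near" otherwise. If g is good and (wᵀv)² > 1/2, this answer is correct in both cases.

**The test.** Every machine writes whether it is typical. The machines then perform C log K runs with independent g and independent protocol randomness. The test accepts if all machines are typical and a majority of the runs answer "far". Its cost is as claimed.

Fix the multiset of the z_i, with squared norms at most C₁d and in one of the two cases. The set of good g depends only on this multiset. The partition is uniform and independent of g.

For each good g, at most a fraction p of the partitions violate (1). By Markov's inequality, all but a fraction 100p of the partitions have the following property: the probability that g is good and (1) is violated is at most 0.01.

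On such a partition the runs are independent, and each is correct with probability at least 0.97·(2/3) > 0.6. By Hoeffding's inequality the majority is wrong with probability at most K⁻². The total error is at most 100p + K⁻² ≤ 1/(100K).

If some ‖z_i‖² exceeds C₁d, the test rejects. So the near case gives the second bound of the lemma. The far case and Lemma 1 give the first. □

Remark: Repetition cannot repair a bad partition, because all runs share it. This is the only place where p ≤ 1/(C₀K) is used.

### B.3. Proof for Lemma 3

*Proof.* **One machine.** Let n_k ≥ n/4 and u = (n_k − d − 1)/2. By (2), u ≥ n/16. The density (5) is largest at 2uI, so under γ,

$$\Lambda(G_k)\le\prod_{j=1}^d\frac{(u/e)^u}{\Gamma\big(u+\frac{j+1}2\big)}\le\prod_{j=1}^du^{-j/2}\le\Big(\frac{16}n\Big)^{D/2}. \tag{11}$$

The first inequality discards powers of 2 and π that are at most one. The second uses Γ(u+1) ≥ √u (u/e)^u, together with Γ(u+1+x) ≥ u^x Γ(u+1) for x ≥ 0.

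**The sum.** Under γ(· | R) the machines are independent. Conditioning multiplies the density of G_k by at most 1/γ(R_k).

Since Σ_k log(1/γ(R_k)) ≤ 3KD, at most K/6 machines have γ(R_k) < e^{−18D}. Since Σ n_k ≥ N/2 and n_k ≤ n, at least K/3 machines have n_k ≥ n/4. By (11), at least K/6 machines therefore satisfy Λ(G_k)^{−2/D} ≥ e^{−36}n/16 under γ(· | R).

Apply (7) to these machines. Adding the remaining independent summands cannot increase the maximal density. Hence, under γ(· | R),

$$\Lambda(G)\le\big(C/\sqrt N\big)^D, \tag{12}$$

where C does not depend on κ.

**The window.** On Ω we have 1 ≤ exp(D − a tr W/100). By (6), the volume of Ω as a set of matrices satisfies

$$\operatorname{vol}(\Omega)\le e^D\Big(\frac{100}a\Big)^D(\pi d)^{D/2}=\Big(\frac{400e\sqrt{\pi M}}{\kappa}\Big)^D. \tag{13}$$

Multiplying (12) and (13) gives γ(Ω | R) ≤ (C/κ)^D, which is at most 1/100 for a large constant κ. □

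### B.4. Proof for Lemma 4

*Proof.* Let γ_R = γ(· | R), which is a product measure over the machines. Draw X and X′ independently from γ_R. Let X^{(k)} agree with X′ on the first k machines and with X on the others. Every X^{(k)} has law γ_R, with X^{(0)} = X and X^{(K)} = X′.

All machines are typical on R. So passing from X^{(k)} to X^{(k+1)} changes W in norm by at most

$$2C_1\sqrt{nd}\le\frac{\sqrt M}{8C_1d^{3/2}\log d}=\frac y8. \tag{14}$$

The inequality uses M ≥ Kn/2 and K ≥ C₀d⁴log²d. Consequently a step that starts in 𝒲∖𝒮 ends in 𝒲.

If X ∈ 𝒲 and X′ ∉ 𝒲, some X^{(k)} with k < K must therefore lie in 𝒮. A union bound gives

$$\gamma_R(\mathcal W)\big(1-\gamma_R(\mathcal W)\big)\le K\gamma_R(\mathcal S). \tag{15}$$

If γ_R(𝒲) ≤ 1/2, then (15) gives γ_R(Ω) ≤ γ_R(𝒲) ≤ 2Kγ_R(𝒮). If γ_R(𝒲) > 1/2, then Lemma 3 gives γ_R(Ω) ≤ γ_R(𝒲)/50. In both cases,

$$\gamma_R(\Omega)\le2K\gamma_R(\mathcal S)+\gamma_R(\mathcal W)/50 .$$

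Multiplying by γ(R)/γ(𝒲) completes the proof. □

Remark: Inequality (15) compares the shell with γ_R(𝒲) itself, however small that is. This is why the argument survives conditioning on an exponentially rare event. The fourth power in the condition on K comes from (14).

### B.5. Proof for Theorem 1

*Proof.* Suppose the cost is below cKd²/log K for a small c. Then the test of Lemma 2 writes at most KD bits.

Fix the positions and all the randomness of the test. The inputs that produce a given transcript form a rectangle, since each bit constrains only the input of its writer. The accepted inputs are thus a disjoint union of at most 2^{KD} rectangles, on which all machines are typical.

By Lemma 1, the rectangles that are not large have total ν-measure at most 2^{KD}e^{−3KD}/γ(𝒲) ≤ e^{−KD}. Sum Lemma 4 over the large ones, and average over the positions and the randomness. This gives

$$0.9\le\Pr[\text{accept and }\Omega]\le2K\Pr[\text{accept and }\mathcal S]+\frac1{50}+e^{-KD}\le\frac1{25}+e^{-KD}.$$

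The first and last inequalities use Lemma 2. This is a contradiction. □

### B.6. Proof for Corollaries 1 and 2

*Proof.* For Corollary 1, take d = ⌊cT/log N⌋ with c small. The definition of T and the assumption T ≥ C log²N give (2). A round carries at most 2K(d+1)β bits. By Theorem 1, the number of rounds is at least cd/(β log K) ≥ cT/(β log²N).

For Corollary 2, cut the stream into K blocks of n points and give block k to machine k. In each pass, every machine runs the algorithm on its block and writes the resulting state. This is a p-valid protocol of cost at most KSs, so Theorem 1 applies. □

## C. Proof for Section 4

### C.1. Proof for Lemma 5

*Proof.* The average of (x_i x_iᵀ − Â)² over the dataset is at most Â in the semidefinite order. So (8) shows that the covariance matrix of any q fixed positions is within C(√(λL/q) + L/q) of Â, except with probability p/(20K).

We apply this to A₁, to Ĉ and to every C_k. We also assume that Step 1 succeeds, which fails with probability at most p/10. Note that nm = Nt.

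In the case of Step 3, λ ≤ 2C₂L/min{n,m}. Taking q = max{n,m} gives ‖H − Â‖ ≤ CL/√(nm), which proves (3).

Now consider Step 4, where λ ≥ C₂L/min{n,m}. For large C₂,

$$\varepsilon_1:=\|A_1-\hat A\|\le C\sqrt{\frac{\lambda L}n}\le\frac\lambda{100},\qquad \varepsilon_2:=\|\hat C-\hat A\|\le C\sqrt{\frac{\lambda L}m}\le\frac\lambda{100}. \tag{16}$$

**The error of the probes.** Let A′ be the average of the A′_k, and let E_k = C_k − Ĉ. Then

$$Z:=Y-A'\hat C=\frac1K\sum_k(A'_k-A')E_k .$$

We have ρ₀ := max_k‖E_k‖ ≤ C(√(λL/t) + L/t). We also have

$$\Big\|\frac1K\sum_kE_k^2\Big\|\le\frac{C\lambda L}t. \tag{17}$$

If λ ≥ L/t, this follows from the bound on ρ₀. Otherwise it follows from (1/K)ΣE_k² ⪯ (1/K)ΣC_k² ⪯ (max_k‖C_k‖)Ĉ, because ‖C_k‖ ≤ CL/t and ‖Ĉ‖ ≤ 2λ.

Condition on the probes. The other N′ ≥ N/2 points are in uniformly random order. Let k(j) be the machine that holds position j. Then Z is a permutation sum of the array

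$$X_{ij}=(x_ix_i^\top-A')E_{k(j)}/N',$$

whose entries sum to zero. The average of (x_i x_iᵀ − A′)² over these points is at most A′ ⪯ 2Â. With (17), this gives ς² ≤ Cλ²L/(Nt). By (8), except with probability p/10,

$$\|Z\|\le C\Big(\frac{\lambda L}{\sqrt{Nt}}+\frac{\rho_0L}N\Big)\le\frac{C\lambda L}{\sqrt{Nt}}. \tag{18}$$

The second inequality uses λ ≥ L/N and λ ≥ L/√(nm).

**The error of H.** We have Â = ((n−t)A′ + tĈ)/n and ‖Ĉ⁺P‖ ≤ 4/λ. Hence ‖U − ÂP‖ ≤ 4‖Z‖/λ. Since ÂP + PÂ − PÂP = Â − P⊥ÂP⊥,

$$\big\|H-\hat A-P_\perp(A_1-\hat A)P_\perp\big\|\le12\|Z\|/\lambda\le CL/\sqrt{Nt}. \tag{19}$$

On the range of P⊥, the eigenvalues of Ĉ are at most λ/2. Therefore

$$\|P_\perp z\|^2\le\frac4{\lambda^2}\|(\lambda I-\hat C)z\|^2\le\frac8\lambda z^\top(\lambda I-\hat A)z+\frac{8\varepsilon_2^2}{\lambda^2}\|z\|^2 .$$

The second inequality uses (λI − Â)² ⪯ λ(λI − Â).

Multiply this by ε₁. By (16), 8ε₁/λ ≤ 1/2 and 8ε₁ε₂²/λ² ≤ ε₁ε₂/λ ≤ CL/√(nm). Combining with (19) proves (3). □

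### C.2. Proof for Theorem 2

*Proof.* Uploading all the data takes n rounds, so it remains to analyze Algorithm 1. Steps 1 and 2 take O(L + t) rounds. Assume (3).

**Linear systems.** Let s be a shift with r = s − λ ≥ δ/4, and put B = (s + μ)I − H. By (3),

$$\tfrac12(sI-\hat A)\preceq B\preceq\Big(\tfrac32+\frac{8\mu}\delta\Big)(sI-\hat A).$$

Machine 1 can apply B⁻¹ locally, and a product with Â takes one round. Chebyshev iteration preconditioned by B therefore applies a fixed symmetric matrix F_s satisfying

$$(1-\eta)(sI-\hat A)^{-1}\preceq F_s\preceq(1+\eta)(sI-\hat A)^{-1}$$

in O(√(1 + μ/δ) log(1/η)) rounds. We take η = c√ε.

**Finding the shift.** Start with s = 2. From a random start, O(L) power iterations with F_s give an estimate r̂ ∈ [r, 5r/4], except with probability cp/L. If r̂ ≤ δ, stop. Otherwise replace s by s − r̂/2 and repeat.

Each update multiplies r by a factor in [3/8, 1/2], and an update occurs only when r > 4δ/5. So r ≥ δ/4 throughout, and the procedure stops after O(L) updates with r ≤ δ.

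The top two eigenvalues of (sI − Â)⁻¹ now differ by a factor of at least 2. Hence F_s has a constant relative eigengap, and its leading eigenvector is within O(η) of ±v by the Davis–Kahan theorem. Another O(L) power iterations produce w.

**Rounds.** We have μ/δ = CLχ/√t ≤ CLχ^{4/5}. The total number of rounds is

$$O\Big(t+L^3\sqrt{1+\mu/\delta}\Big)=O\big((1+\chi^{2/5})L^4\big).$$

**Precision.** First round the data toward zero to O(L) bits. This preserves the norm bound and changes Â by at most cδ√ε, so it suffices to solve the rounded problem with δ/2 and ε/4. The probes and the vectors (n−t)A′_k x can then be sent exactly.

In all other rounds, the vectors are sent with relative error e^{−CL}. In the variables B^{1/2}z, the Chebyshev recurrence has a symmetric argument of norm at most one. An error made at one step is propagated by a Chebyshev polynomial of the second kind, so it grows at most linearly in the degree. The degree and the condition number of B are both e^{O(L)}.

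A run of O(L) power iterations, from a start with overlap e^{−O(L)}, amplifies errors by at most a further factor e^{O(L)}. Thus O(L) bits per coordinate suffice. □
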